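\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ebr}{\hat{\eps}_{BR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dr}[2]{\mathrm{D}_{\alpha}\left(#1\,\middle\|\,#2\right)}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\DLap}{DLap}
\DeclareMathOperator{\GSVT}{GSVT}

\allowdisplaybreaks

\title{The Exact zCDP Cost of the Sparse Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique (SVT) compares up to $k$ adaptively chosen sensitivity-one queries with a threshold and stops after $c$ positive answers. We determine the cost of this task under zero-concentrated differential privacy (zCDP). Let $\kappa(\eta)\le\eta^2/8$ be the tight zCDP bound for $\eta$-bounded range mechanisms, due to Harrison and Manurangsi~\cite{HM25}. We prove that SVT with Gumbel noise of scale $2/\eta$ is $(c+1)\kappa(\eta)$-zCDP, even though its threshold is never resampled. We then show that the least cost at which \emph{any} algorithm can solve the task with accuracy gap $g$ is $(1+o(1))\,c\,\kappa(2\log(k/c)/g)$, when $k/c\to\infty$ and the argument of $\kappa$ stays bounded. Relative to the standard analysis, this halves the error in the large-composition regime and replaces $\log k$ by $\log(k/c)$. We also find the optimal error up to constants for all $c\le k$, and its leading constant under $(\eps,\delta)$-DP for $1\ll c\ll k$.
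\end{abstract}

\renewcommand{\arraystretch}{1.6}
\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Privacy & Standard SVT & Optimal gap & Reference\\
\hline
$c\,\kappa(\eta)$-zCDP & $\frac{2}{\eta'}\log k$, \ $\eta'\tanh\frac{\eta'}{2}=\kappa(\eta)$ & $\frac{2}{\eta}\log\frac kc$ & Theorem~\ref{thm:exact}\\
\hline
$\rho$-zCDP, $\rho/c\to0$ & $\sqrt{2c/\rho}\,\log k$ & $\sqrt{c/(2\rho)}\,\log\frac kc$ & Theorem~\ref{thm:exact}\\
\hline
$(\eps,\delta)$-DP, $c\to\infty$ & $\frac{2\sqrt c}{\mu}\log k$ & $\frac{\sqrt c}{\mu}\log\frac kc$ & Theorem~\ref{thm:approx}\\
\hline
$\rho$-zCDP, $\rho\le1$, any $c\le k$ & $O\big(\sqrt{c/\rho}\,\log k\big)$ & $\Theta\big(\sqrt{c/\rho}\,\log\frac{2k}{c}\big)$ & Theorem~\ref{thm:rate}\\
\hline
\end{tabular}
\caption{The smallest gap achievable on sensitivity-one queries. The first three rows show leading terms as $k/c\to\infty$. Here $1/\mu$ is the least standard deviation at which the Gaussian mechanism is $(\eps,\delta)$-DP. The second column composes $c$ pure-DP runs and charges nothing for their threshold noise.}
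\label{tab:main}
\end{table}

\section{Introduction}

The sparse vector technique (SVT)~\cite{DNRRV09,HR10,DR14} is one of the basic tools of differential privacy (DP). It reads a stream of $k$ queries, reports whether each is above or below a threshold, and stops after $c$ reports of ``above''. Its answers are correct outside a window around the threshold, whose width we call the \emph{gap}. The gap grows only logarithmically in $k$, which is why SVT underlies private multiplicative weights and many other online algorithms.

These algorithms compose many steps, so it is natural to account for them with zero-concentrated DP (zCDP)~\cite{BS16}. Harrison and Manurangsi~\cite{HM25} recently computed the tight zCDP parameters of several mechanisms. For $\eta$-bounded range mechanisms, a class that contains the exponential mechanism, they obtained
\[
\kappa(\eta):=\frac{\eta}{e^\eta-1}+\log\frac{e^\eta-1}{\eta}-1,
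\]
sharpening the bound $\eta^2/8$ of Cesar and Rogers~\cite{CR21}. They left SVT as an open problem. The standard route to a zCDP guarantee for SVT resamples the threshold after every positive answer and composes $c$ pure-DP runs. With query noise of scale $2/\eta$, it charges more than $c\,\eta\tanh(\eta/2)\approx c\eta^2/2$. This is four times the cost of selecting $c$ items offline by the exponential mechanism at the same noise scale.

We show that the online task costs no more than the offline one, and that no algorithm can do better. Our bounds on the gap are collected in Table~\ref{tab:main}.
\begin{itemize}
\item With Gumbel noise of scale $2/\eta$ on the threshold and the queries, the tight zCDP parameter of SVT lies between $c\,\kappa(\eta)$ and $(c+1)\kappa(\eta)$ (Theorem~\ref{thm:gumbel}). The upper bound holds for streams of any length, with a single draw of the threshold. A wider threshold noise turns the $+1$ into any $\theta>0$.
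\item Over all algorithms, the optimal zCDP parameter for gap $g$ is $(1+o(1))\,c\,\kappa(2\log(k/c)/g)$ when $k/c\to\infty$ (Theorem~\ref{thm:exact}). Thus $\kappa$, derived in \cite{HM25} as a worst case over a class of mechanisms, is also the unavoidable price of one positive answer.
\item For every $c\le k$, the optimal gap is $\Theta(\sqrt{c/\rho}\log(2k/c))$ (Theorem~\ref{thm:rate}). Under $(\eps,\delta)$-DP, our construction attains the optimal leading constant when $1\ll c\ll k$ (Theorem~\ref{thm:approx}).
\end{itemize}

Several works have refined the analysis of SVT. Under pure DP, the threshold need not be resampled~\cite{LSL17}, and the noisy margins of the positive answers can be released for free (see~\cite{DWZK19}). Zhu and Wang~\cite{ZW20} gave R\'enyi DP bounds for general noise; for Gaussian noise these depend on the length of the run. Cohen and Lyu~\cite{CL23} gave an approximate-DP analysis that needs no threshold noise. Closest to Theorem~\ref{thm:gumbel} is the work of Durfee~\cite{Dur23}, who studied Gumbel noise for $c=1$. He found the output probabilities in closed form, related them to an iterated exponential mechanism, and used bounded range to lower the charge for the threshold noise. To our knowledge, no earlier analysis brought the charge for the query noise down to that of the exponential mechanism. On the lower bound side, Steinke and Ullman~\cite{SU17} proved bounds of order $\sqrt c\log(k/c)$ for offline selection and testing, without sharp constants.

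\paragraph{Properties of our proofs.} The usual privacy proof for SVT shifts the noise so that two executions agree. We work with the density of the transcript instead. The integrand in the R\'enyi divergence turns out to be the transcript density of a third query stream, multiplied by a power of a ratio of partition functions. That ratio is the R\'enyi moment of an exponential mechanism, so the bound of \cite{HM25} applies to it pointwise.

To replace $\log k$ by $\log(k/c)$, we let SVT make a few errors and have a smaller SVT catch them. Correction by SVT was introduced for offline query release by Steinke and Ullman~\cite{SU16} and iterated by Ghazi, Kumar and Manurangsi~\cite{GKM21}. (Dagan and Kur~\cite{DK22} avoid the same union bound with bounded noise.) We apply the idea online, to SVT itself.

Our lower bound is a fingerprinting argument in the style of \cite{SU17}. We draw the counts from a discrete Laplace prior. Removing a row then shifts the log-odds of its bit by the same amount in every column that an accurate algorithm may report. A similar property of exponential profiles appears in the work of Ruzmaikina and Aizenman~\cite{RA05} on competing particles.

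\section{Preliminaries}

\subsection{Privacy and Related Tools}

\paragraph{Privacy notions.} A dataset is a finite multiset of rows. Two datasets are neighbors if one arises from the other by adding a row.\footnote{Our results for sensitivity-one queries also hold when neighbors differ by replacing a row. The upper bounds do not use the form of the relation. For the lower bounds, encode a multiset of at most $n$ rows from $\{0,1\}^k$ by $n2^k$ one-bit records, writing each multiplicity in unary. Adding a row changes one record, and the queries of Section~\ref{sec:hard} become affine functions of the records with coefficients in $[-1,1]$.} For $\alpha>1$, the R\'enyi divergence is $\dr{P}{Q}=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$, and $\mathrm D_1$ is the KL divergence. An interactive mechanism answers queries from an \emph{analyst}, who may choose each query after seeing the earlier answers.

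\begin{definition}[\cite{DR14,Mir17,BS16}]
Let $P$ and $P'$ be the laws of an analyst's view on neighboring datasets. A mechanism is \emph{$(\eps,\delta)$-DP} if $P'(A)\le e^\eps P(A)+\delta$ for all events $A$. It is \emph{$(\alpha,\hat\eps)$-RDP} if $\dr{P'}{P}\le\hat\eps$. It is \emph{$\rho$-zCDP} if $\dr{P'}{P}\le\alpha\rho$ for all $\alpha\ge1$. Each condition must hold for every analyst and every ordered pair of neighbors.
\end{definition}

By conditioning on the analyst's coins, it suffices to consider deterministic analysts.

\paragraph{Sensitivity.} A query is a real function $x$ of the dataset that differs by at most $1$ on neighbors. It is \emph{monotone} if adding a row never decreases it; counting queries are monotone. To treat both classes together, we set $\Delta=2$ when all queries are allowed and $\Delta=1$ when only monotone queries are. For a fixed ordered pair of neighbors $(D,D')$, all the differences $x(D')-x(D)$ then lie in one interval of length $\Delta$ that contains $0$.

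\paragraph{Noise distributions.}
\begin{itemize}
\item A standard Gumbel variable is $-\log E$, where $E$ is exponential with mean $1$.
\item $\mathrm{Gamma}(\theta,\theta)$ has density $\theta^\theta z^{\theta-1}e^{-\theta z}/\Gamma(\theta)$ on $(0,\infty)$. By the Chernoff bound, its upper tail at $t\ge1$ and its lower tail at $t\le1$ are at most $e^{-\theta(t-1-\log t)}$. Since $e^b\ge2b$, a variable $R$ with this law satisfies
\begin{equation}\label{eq:gamma}
\bbP(|\log R|>b)\le2e^{-\theta(b-1)}\qquad\text{for all }b\ge0.
\end{equation}
\item $\DLap(\lambda)$ has mass function $\pi(z)\propto e^{-\lambda|z|}$ on $\Z$. For an integer $m\ge0$, it gives $[m,\infty)$ mass $e^{-\lambda m}/(1+e^{-\lambda})$.
\end{itemize}

\paragraph{Existing tight bounds.} A pair of distributions has \emph{range $\eta$} if its log-likelihood ratio takes values in an interval of length $\eta$~\cite{DR19}. Let $\ebr(\alpha;\eta)$ be the largest R\'enyi divergence of order $\alpha\ge1$ of such a pair. A closed form is given in \cite{HM25}; we need only the following consequences.

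\begin{proposition}[Bounded range \cite{HM25}]\label{prop:br}
We have $\ebr(\alpha;\eta)\le\alpha\,\kappa(\eta)$, with equality at $\alpha=1$. The value $\ebr(\alpha;\eta)$ is continuous in $\eta$. It equals $\dr{\Ber(p)}{\Ber(q)}$ for some $p,q\in(0,1)$ with $\frac p{1-p}=e^\eta\frac q{1-q}$.
\end{proposition}

The function $\kappa$ is increasing and unbounded, and $\kappa(\eta)\le\eta^2/8$~\cite{CR21}. The ratio $\kappa(\eta)/\eta^2$ extends to a positive continuous function on $[0,\infty)$, with value $1/8$ at $0$.

\begin{proposition}[Concurrent composition \cite{Lyu22,VZ23}]\label{prop:concurrent}
Consider two interactive mechanisms with independent coins, boundedly many rounds and finitely many possible answers. If they are $(\alpha,\hat\eps_1)$-RDP and $(\alpha,\hat\eps_2)$-RDP, then together they are $(\alpha,\hat\eps_1+\hat\eps_2)$-RDP against analysts who interleave their queries arbitrarily. In particular, zCDP parameters add.
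\end{proposition}

\subsection{The Sparse Vector Problem}

A public threshold can be subtracted from the queries, so we place the window at $[0,g]$. We write $x_i$ both for a query and for its value on the dataset.

\begin{definition}\label{def:sv}
Let $1\le c\le k$. A \emph{$(k,c,g,\gamma)$-algorithm} receives up to $k$ queries $x_1,x_2,\dots$ and answers each with $\top$ or $\bot$. It halts after its $c$-th $\top$. For every dataset and analyst, with probability at least $1-\gamma$, every query answered $\top$ has $x_i\ge0$ and every query answered $\bot$ has $x_i\le g$.
\end{definition}

There is no promise on how many queries lie in or above the window. Throughout, $L:=\log(k/c)$. A sequence of parameters is in the \emph{sparse regime} if
\[
L\to\infty,\qquad\gamma\to0,\qquad\log(1/\gamma)=o(c^{1/8}L).
\]
This allows every $c$ from $1$ to $o(k)$. When $c\to\infty$, it allows any inverse polynomial $\gamma=k^{-\Theta(1)}$.

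\section{SVT with Gumbel Noise}

For $\beta,\theta>0$, the mechanism $\GSVT(\beta,\theta,c)$ works as follows.
\begin{enumerate}
\item Draw $R\sim\mathrm{Gamma}(\theta,\theta)$ once, and set the noisy threshold to $T=-(\log R)/\beta$.
\item On query $x_i$, draw a fresh standard Gumbel variable $G_i$. Answer $\top$ if $x_i+G_i/\beta>T$, and $\bot$ otherwise.
\item Halt after the $c$-th $\top$.
\end{enumerate}
When $\theta=1$, the threshold noise is itself Gumbel with scale $1/\beta$.

\begin{theorem}[zCDP for Gumbel SVT]\label{thm:gumbel}
Let $\eta=\Delta\beta$. For streams of any length, $\GSVT(\beta,\theta,c)$ is
\[
\big(\alpha,(c+\theta)\,\ebr(\alpha;\eta)\big)\text{-RDP for all }\alpha>1,\qquad\text{and}\qquad(c+\theta)\,\kappa(\eta)\text{-zCDP}.
\]
This remains true if each $\top$ is released together with its margin $x_i+G_i/\beta-T$. Even without the margins, neither guarantee holds for all stream lengths if $c+\theta$ is replaced by a number smaller than $c$.
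\end{theorem}

For comparison, adding the same noise to a fixed list of scores and reporting the top $c$ is a composition of $c$ exponential mechanisms~\cite{DR19}, which Proposition~\ref{prop:br} charges $c\,\kappa(\eta)$. We prove the two guarantees now. The last sentence of the theorem is proved in Section~\ref{sec:lower}.

\subsection{RDP Bound Derivation}

\begin{proof}[Proof of the guarantees in Theorem~\ref{thm:gumbel}]
Fix $\alpha>1$, neighbors $D,D'$, and a deterministic analyst who sees the margins and asks at most $k$ queries. Let $M=\exp((\alpha-1)\ebr(\alpha;\eta))\ge1$.

Write $G_i=-\log E_i$ and $w_i=e^{\beta x_i}$, and put
\[
u_i=\min\Big\{1,\frac{E_i}{Rw_i}\Big\}.
\]
The answer is $\top$ exactly when $u_i<1$, and then the margin is $-(\log u_i)/\beta$. So the analyst's view is equivalent to the sequence $u=(u_1,\dots,u_\tau)$. The rule that determines its length $\tau$ depends only on $u$. Let $S=\{i:u_i<1\}$ and $j=|S|\le c$.

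\paragraph{The density of the view.} A \emph{weight rule} $w$ assigns a positive weight $w_i$ to each prefix $(u_1,\dots,u_{i-1})$. Any measurable weight rule defines a random sequence $u$ by the formula above and the same stopping rule, whether or not it comes from a dataset. We take densities with respect to Lebesgue measure on $(0,1)$ plus a unit atom at $1$, in each coordinate. Given $R$ and the past, $u_i$ has density $Rw_ie^{-Rw_iu_i}$ on $(0,1)$ and mass $e^{-Rw_i}$ at $1$. The conditional density of $u$ given $R$ is therefore
\begin{equation}\label{eq:conditional}
f_w(u\mid R)=R^j\Big(\prod_{i\in S}w_i\Big)\exp\Big(-R\sum_{i\le\tau}w_iu_i\Big).
\end{equation}
Integrating over $R$ gives
\begin{equation}\label{eq:density}
f_w(u)=C_j\Big(\prod_{i\in S}w_i\Big)H_w^{-(\theta+j)},\qquad H_w:=\theta+\sum_{i\le\tau}w_iu_i,\qquad C_j:=\frac{\theta^\theta\,\Gamma(\theta+j)}{\Gamma(\theta)}.
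\end{equation}
For every weight rule, $f_w$ integrates to $1$.

\paragraph{A third weight rule.} Let $w$ and $w'$ be the rules given by $D$ and $D'$. Let $y_i=w_i'/w_i$, and define the rule $\tilde w_i=w_iy_i^\alpha$. Fix $u$, and set $a_i=w_iu_i$ for $1\le i\le\tau$, as well as $a_0=\theta$ and $y_0=1$. The numbers $\log y_0,\dots,\log y_\tau$ lie in an interval of length $\eta$. Hence the distributions $Q'(i)=a_iy_i/H_{w'}$ and $Q(i)=a_i/H_w$ on $\{0,\dots,\tau\}$ form a pair of range $\eta$, and
\[
\frac{H_{\tilde w}}{H_{w'}^\alpha H_w^{1-\alpha}}=\sum_{i=0}^\tau Q'(i)^\alpha Q(i)^{1-\alpha}\le M.
\]
Together with \eqref{eq:density}, this gives the pointwise bound
\[
f_{w'}(u)^\alpha f_w(u)^{1-\alpha}=f_{\tilde w}(u)\left(\frac{H_{\tilde w}}{H_{w'}^\alpha H_w^{1-\alpha}}\right)^{\theta+j}\le M^{\theta+c}f_{\tilde w}(u).
\]
Integrating over $u$ yields $\dr{f_{w'}}{f_w}\le(c+\theta)\,\ebr(\alpha;\eta)$. The zCDP guarantee follows from Proposition~\ref{prop:br}, letting $\alpha\to1$ for the KL divergence.
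\end{proof}

\subsection{Accuracy}

We bound the number of errors, since we will later be able to afford a few.

\begin{lemma}\label{lem:accuracy}
Let $1\le d\le k$ be an integer, let $\gamma\in(0,1)$, and put
\[
a=\log\frac{ek}{d}+\frac1d\log\frac2\gamma,\qquad b=1+\frac1\theta\log\frac4\gamma,\qquad g_0=\frac{a+\log a+2b}{\beta}.
\]
Run $\GSVT(\beta,\theta,\cdot)$, with any cutoff, on at most $k$ shifted queries $x_i-(a+b)/\beta$. Call an answer a \emph{slip} if it is $\top$ with $x_i\le0$, or $\bot$ with $x_i\ge g_0$. With probability at least $1-\gamma$, there are fewer than $d$ slips.
\end{lemma}

\begin{proof}
By \eqref{eq:gamma}, $|\log R|\le b$ except with probability $\gamma/2$. Condition on such an $R$. Given the past, the $i$-th answer is $\bot$ with probability $\exp(-Re^{\beta x_i-a-b})$. This is at least $1-e^{-a}$ if $x_i\le0$, and at most $e^{-a}$ if $x_i\ge g_0$. So each answer is a slip with conditional probability at most $e^{-a}$. The probability of $d$ or more slips is at most $\binom kd e^{-ad}\le(ek/d)^de^{-ad}=\gamma/2$.
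\end{proof}

With $d=1$ and cutoff $c$, this is a $(k,c,g_0,\gamma)$-algorithm.

\section{Optimal Algorithms under zCDP}

We now optimize over all algorithms.

\begin{theorem}[Exact zCDP cost]\label{thm:exact}
Consider the sparse regime, and suppose that $\eta:=\Delta\log(k/c)/g$ stays bounded above. The infimum of the values $\rho$ for which a $\rho$-zCDP $(k,c,g,\gamma)$-algorithm exists is
\[
(1+o(1))\cdot c\cdot\kappa(\eta).
\]
\end{theorem}

The parameter $\eta$ may tend to $0$ at any rate. In that case the optimal gap is
\[
(1+o(1))\,\Delta\sqrt{\frac{c}{8\rho}}\,\log\frac kc.
\]
The lower bound uses only the KL divergence, and its queries are fixed in advance. So neither adaptivity nor the constraints at orders $\alpha>1$ affect the leading term.

When $c$ is comparable to $k$, we still obtain the right order.

\begin{theorem}[Optimal rate]\label{thm:rate}
For all $1\le c\le k$, $\rho>0$ and $\gamma\in(0,1)$, there is a $\rho$-zCDP $(k,c,g,\gamma)$-algorithm with
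\[
g=O\left(\sqrt{\frac c\rho}\left(\log\frac{2k}c+\frac{\log(1/\gamma)}{c^{1/8}}\right)\right).
\]
If $\rho\le1$, $\gamma\le1/3$ and $k$ exceeds an absolute constant, then every $\rho$-zCDP $(k,c,g,\gamma)$-algorithm has $g=\Omega(\sqrt{c/\rho}\,\log(2k/c))$, even for monotone queries.
\end{theorem}

\subsection{From Few Errors to None}

\begin{lemma}[Online correction]\label{lem:correct}
Let $1\le d\le c\le k$, and let $g_0$ be as in Lemma~\ref{lem:accuracy}. Let $B$ be a $\rho_1$-zCDP $(k,d,g_1,\gamma_1)$-algorithm for general sensitivity-one queries. Then there is a $(k,c,g_0+2g_1,\gamma+\gamma_1)$-algorithm that is
\[
\big((c+d-1+\theta)\,\kappa(\Delta\beta)+\rho_1\big)\text{-zCDP}.
\]
If $d=1$, then $B$ is not needed and we may take $\rho_1=g_1=\gamma_1=0$.
\end{lemma}

\begin{proof}
Let $A$ be the mechanism of Lemma~\ref{lem:accuracy} with cutoff $c+d-1$. If $d=1$, use $A$ alone. Otherwise, process each query $x_i$ as follows.
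\begin{enumerate}
\item Obtain a tentative answer from $A$.
\item Send $B$ the query $-x_i$ if the tentative answer is $\top$, and the query $x_i-g_0$ if it is $\bot$.
\item Reverse the tentative answer if $B$ says $\top$, and keep it otherwise.
\end{enumerate}
We stop after $c$ final answers $\top$. If $A$ or $B$ halts earlier, we answer $\bot$ from then on. The privacy claim follows from Theorem~\ref{thm:gumbel} and Proposition~\ref{prop:concurrent}.

To each of $A$ and $B$, the rest of the system is an adaptive source of queries. So with probability at least $1-\gamma-\gamma_1$, the mechanism $A$ has at most $d-1$ slips and all answers of $B$ are correct. Assume this event.

If $B$ says $\top$, its query is nonnegative, so the tentative answer was a slip. Hence there are at most $d-1$ reversals, and $B$ never halts. Before the combined algorithm stops, $A$ has said $\top$ at most $(c-1)+(d-1)$ times, so $A$ has not halted either.

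A reversed answer is $\bot$ with $x_i\le0$, or $\top$ with $x_i\ge g_0$. If an answer is kept, the query sent to $B$ was at most $g_1$. In all cases a final $\top$ implies $x_i\ge-g_1$, and a final $\bot$ implies $x_i\le g_0+g_1$. Subtracting $g_1$ from every incoming query moves this window to $[0,g_0+2g_1]$.
\end{proof}

Applying the lemma recursively proves the upper bound in Theorem~\ref{thm:rate}: take $\beta=\sqrt{\rho/(3c)}$ below.

\begin{proposition}\label{prop:recursive}
Let $\Lambda(c,\gamma)=\log(k/c)+8+c^{-1/8}\log(1/\gamma)$. There is an absolute constant $C$ such that, for all $1\le c\le k$, $\beta>0$ and $\gamma\in(0,1)$, there is a $3c\beta^2$-zCDP $(k,c,C\Lambda(c,\gamma)/\beta,\gamma)$-algorithm for general sensitivity-one queries.
\end{proposition}

\begin{proof}
We use induction on $c$, and write $\Lambda=\Lambda(c,\gamma)$. Apply Lemma~\ref{lem:correct} with $\theta=c$, $d=\lceil c/256\rceil$ and failure probability $\gamma/2$ for $A$. In Lemma~\ref{lem:accuracy} we then have $a\le256\Lambda$ and $b\le\Lambda$. So $g_0\le C\Lambda/(2\beta)$ with $C=1028$. The cost of $A$ is at most $3c\,\kappa(2\beta)\le\frac32c\beta^2$. This settles the case $d=1$.

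If $d\ge2$, then $c/256\le d\le c/128$. Let $B$ be given by the induction hypothesis with parameters $(d,8\beta,\gamma/2)$. Its cost is $3d(8\beta)^2\le\frac32c\beta^2$. Moreover,
\[
\Lambda(d,\gamma/2)\le\log(k/c)+\log256+8+\log2+2c^{-1/8}\log(1/\gamma)\le2\Lambda.
\]
Thus $2g_1\le2\cdot2C\Lambda/(8\beta)=C\Lambda/(2\beta)$. Adding the two costs and the two gaps completes the induction.
\end{proof}

For the sharp constant, we give almost all of the budget to the first level.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Fix $\xi\in(0,1)$. Apply Lemma~\ref{lem:correct} with $\theta=\xi c$, $d=\lceil\xi^3c\rceil$ and failure probability $\gamma/2$ for $A$. If $d\ge2$, let $B$ be given by Proposition~\ref{prop:recursive} with parameters $(d,\beta/\xi,\gamma/2)$. In that case $d\le2\xi^3c$.

In the sparse regime, $a\le L+o(L)$, $b=o(L)$ and $\Lambda(d,\gamma/2)\le L+o(L)$. Therefore
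\begin{equation}\label{eq:tuned}
g_0+2g_1\le(1+2C\xi+o(1))\frac L\beta,\qquad c+d-1+\theta\le(1+2\xi)c,\qquad\rho_1\le6\xi c\beta^2.
\end{equation}
Choose $\beta=(1+3C\xi)L/g$. The gap is then eventually at most $g$, and the zCDP parameter is at most
\[
(1+2\xi)\,c\,\kappa\big((1+3C\xi)\eta\big)+6\xi(1+3C\xi)^2c\,\eta^2.
\]
Recall that $\kappa(\eta)/\eta^2$ is positive and continuous on $[0,\infty)$. So the ratio of this bound to $c\,\kappa(\eta)$ tends to $1$ as $\xi\to0$, uniformly over bounded $\eta$.
\end{proof}

\subsection{A Hard Pair of Datasets}\label{sec:hard}

Fix $\xi\in(0,1)$ and $\eta_0>0$, and suppose $\eta=\Delta L/g\le\eta_0$. Put
\[
\lambda=(1-\xi)\eta,\qquad r=\lceil\sqrt L/\eta\rceil,
\]
and take any $p,q\in(0,1)$ with $\frac p{1-p}=e^\lambda\frac q{1-q}$.

We build a random $n\times k$ binary matrix with independent columns. For column $i$, draw $Z_i'\sim\DLap(\lambda)$ conditioned on $0\le\lfloor pn\rfloor+Z_i'\le n$. Then place $\lfloor pn\rfloor+Z_i'$ ones in the column uniformly at random. Let $D'$ be the multiset of all $n$ rows, $D$ the multiset of the first $n-1$ rows, and $V\in\{0,1\}^k$ the last row. Let $Z=Z'-V$. Note that $Z'$ is a function of $D'$, and $Z$ is a function of $D$.

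For a dataset $X$, let $N_i(X)$ be the number of ones in column $i$. The queries are
\[
x_i(X)=\Delta\big(N_i(X)-\lfloor pn\rfloor-r\big)+(\Delta-1)(n-|X|),\qquad i=1,\dots,k.
\]
Adding a row changes $x_i$ by $0$ or $1$ if $\Delta=1$, and by $\pm1$ if $\Delta=2$. We have
\[
x_i(D')=\Delta(Z_i'-r),\qquad x_i(D)=\Delta(Z_i-r)+\Delta-1.
\]

Run a $(k,c,g,\gamma)$-algorithm on these queries. Let $S'$ and $S$ be the sets of indices answered $\top$ on $D'$ and on $D$. Write $V_S$ for the string $(V_i)_{i\in S}$. Below, $o_n(1)$ vanishes as $n\to\infty$ with all else fixed. The term $o(1)$ vanishes as $L\to\infty$, at a rate depending only on $\xi$ and $\eta_0$. We always let $n\to\infty$ first.

\begin{lemma}\label{lem:hard}
The following hold.
\begin{enumerate}[(a)]
\item As $n\to\infty$, the conditional law of $V$ given $D'$ converges in probability to $\Ber(p)^{\otimes k}$.
\item Given $D$, the bits $V_i$ are independent. For each $i$, $\big(\bbP(V_i=1\mid D)-q\big)\mathbf 1\{Z_i\ge0\}\to0$ in probability as $n\to\infty$.
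\item Each of the following events has probability at least $1-\gamma-o(1)-o_n(1)$:
\[
\{|S'|=c\text{ and }Z_i'\ge r\text{ for all }i\in S'\},\qquad\{|S|=c\text{ and }Z_i\ge r\text{ for all }i\in S\}.
\]
\item The laws of $V_{S'}$ and $V_S$ are within $\gamma+o(1)+o_n(1)$ in total variation of $\Ber(p)^{\otimes c}$ and $\Ber(q)^{\otimes c}$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rows are exchangeable, so given $D'$, the vector $V$ is a uniformly random row of $D'$. Each $N_i(D')/n$ tends to $p$ in probability. Hence the joint law of two distinct rows tends to that of two independent samples from $\Ber(p)^{\otimes k}$. By Chebyshev's inequality, the empirical law of the rows converges in probability to $\Ber(p)^{\otimes k}$.

(b) Condition on the first $n-1$ rows in order. The columns remain independent. With $N=N_i(D)$, the odds of $V_i=1$ are
\[
\frac{\pi(Z_i+1)\big/\binom n{N+1}}{\pi(Z_i)\big/\binom nN}=\frac{\pi(Z_i+1)}{\pi(Z_i)}\cdot\frac{N+1}{n-N},
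\]
which depends only on $D$. The first factor is $e^{-\lambda}$ when $Z_i\ge0$. The second tends to $p/(1-p)$ in probability.

(c) Let $m=r+\lfloor L/\eta\rfloor+2$. If $Z_i'\ge m$, then $x_i>g$ on both datasets. Up to $o_n(1)$ in total variation, the number of such $i$ is binomial with mean at least
\[
\tfrac k2e^{-\lambda m}\ge\tfrac c2\exp\big(\xi L-\sqrt L-3\eta_0\big).
\]
By Chebyshev's inequality, this number is at least $c$ with probability $1-o(1)-o_n(1)$. In that case a correct run answers $\top$ exactly $c$ times, each time on a query with $x_i\ge0$. By integrality, $x_i(D')\ge0$ means $Z_i'\ge r$, and $x_i(D)\ge0$ means $Z_i\ge r$.

(d) The first event in (c) is determined by $(D',S')$, and $S'$ is independent of $V$ given $D'$. So the claim for $V_{S'}$ follows from (a). In the same way, the claim for $V_S$ follows from (b) and the second event.
\end{proof}

\subsection{From the Hard Pair to Lower Bounds}\label{sec:lower}

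Part (d) says that an accurate algorithm exposes $c$ independent copies of any two-point pair of range $\lambda$. When $c$ and $\lambda$ are fixed, this already suffices.

\begin{proof}[Proof of the last sentence of Theorem~\ref{thm:gumbel}]
Fix $\beta,\theta,c$, an order $\alpha\ge1$, and $\eta_1<\Delta\beta$. Suppose the mechanism is $(\alpha,\hat\eps)$-RDP for all stream lengths. Let $k\to\infty$ with $\gamma=1/\log k$. By Lemma~\ref{lem:accuracy} with $d=1$, the shifted mechanism is eventually a $(k,c,\Delta L/\eta_1,\gamma)$-algorithm.

Use the hard pair with $\lambda=(1-\xi)\eta_1$, and with $p,q$ attaining $\ebr(\alpha;\lambda)$. For each value of $(D,V)$, the divergence of $S'$ from $S$ is at most $\hat\eps$. Hence so is the divergence of $(D,V,S')$ from $(D,V,S)$. By data processing, so is that of $V_{S'}$ from $V_S$. Lemma~\ref{lem:hard}(d) and lower semicontinuity on a finite alphabet give $\hat\eps\ge c\,\ebr(\alpha;\lambda)$. Now let $\lambda\to\Delta\beta$. The case $\alpha=1$ gives the claim for zCDP.
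\end{proof}

When $c\eta^2$ tends to $0$ or to $\infty$, closeness in total variation is too weak. The next argument is uniform in $c$ and $\eta$, and it completes the proof of Theorem~\ref{thm:exact}.

\begin{proposition}\label{prop:lower}
Suppose $\eta=\Delta L/g\le\eta_0$. Every $\rho$-zCDP $(k,c,g,\gamma)$-algorithm satisfies $\rho\ge(1-\gamma-o(1))\,c\,\kappa(\eta)$, where $o(1)\to0$ as $L\to\infty$ at a rate depending only on $\eta_0$.
\end{proposition}

\begin{proof}
Use the hard pair with $p,q$ such that $\mathrm D_1(\Ber(p)\,\|\,\Ber(q))=\kappa(\lambda)$. Let
\[
\psi(t)=\log(1-q+qe^t),\qquad t(z)=\lambda\min\{1,\max\{z,0\}/r\}.
\]
For $I\subseteq[k]$, define the statistic
\[
F(I)=\sum_{i\in I}\big(t(Z_i)V_i-\psi(t(Z_i))\big).
\]
For each value of $(D,V)$, the KL divergence of $S'$ from $S$ is at most $\rho$. We apply the Donsker--Varadhan inequality $\E_{P'}F\le\mathrm D_1(P'\,\|\,P)+\log\E_Pe^F$ conditionally on $(D,V)$, and then Jensen's inequality. This gives
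\begin{equation}\label{eq:dv}
\E F(S')\le\rho+\log\E e^{F(S)}.
\end{equation}

\paragraph{The right-hand side.} Given $D$, the set $S$ is independent of $V$ and the numbers $t(Z_i)$ are fixed. Terms with $Z_i\le0$ vanish. By Lemma~\ref{lem:hard}(b), the remaining bits are independent and asymptotically $\Ber(q)$, whose log-moment generating function is $\psi$. Since $F$ is bounded uniformly in $n$, we get $\E e^{F(S)}=1+o_n(1)$.

\paragraph{The left-hand side.} For $v\in\{0,1\}$, the map $t\mapsto tv-\psi(t)$ is $1$-Lipschitz. Also $|t(Z_i)-t(Z_i')|\le\lambda/r\le\eta^2/\sqrt L$. So replacing $Z$ by $Z'$ changes $F(S')$ by at most $c\eta^2/\sqrt L$. After this replacement, Lemma~\ref{lem:hard}(a) gives
\[
\E F(S')\ge\E\sum_{i\in S'}h(t(Z_i'))-\frac{c\eta^2}{\sqrt L}-o_n(1),\qquad h(t):=tp-\psi(t).
\]
The function $h$ is concave, with $h(0)=0$ and $h(\lambda)=\mathrm D_1(\Ber(p)\,\|\,\Ber(q))=\kappa(\lambda)$. So every summand is nonnegative. On the first event of Lemma~\ref{lem:hard}(c), the sum equals $c\,\kappa(\lambda)$.

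Letting $n\to\infty$ in \eqref{eq:dv}, we obtain
\[
\rho\ge(1-\gamma-o(1))\,c\,\kappa((1-\xi)\eta)-c\eta^2/\sqrt L.
\]
On $(0,\eta_0]$ we have $\eta^2=O(\kappa(\eta))$, and $\kappa((1-\xi)\eta)/\kappa(\eta)\to1$ uniformly as $\xi\to0$. Since $\xi$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Fix $\eta_0$ with $\kappa(\eta_0)>2$. An algorithm with gap $g$ also has every larger gap. So Proposition~\ref{prop:lower} gives an absolute constant $L_0\ge1$ such that
\[
\rho\ge\tfrac12\,c\,\kappa\big(\min\{\Delta L/g,\eta_0\}\big)\qquad\text{whenever }L\ge L_0.
\]
Since $\rho\le1$, the minimum is not $\eta_0$. Hence $\rho=\Omega(cL^2/g^2)$, as required.

If $L<L_0$ and $k\ge e^{L_0}$, stop the algorithm after $c_1=\lfloor ke^{-L_0}\rfloor$ positive answers. We have $1\le c_1\le c$ and $c_1=\Omega(c)$. The previous case gives $g=\Omega(\sqrt{c/\rho})$, which suffices because $\log(2k/c)=O(1)$.
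\end{proof}

\section{Approximate DP}

Let $\Phi$ be the standard normal distribution function, and let
\[
\delta_\mu(\eps)=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\,\Phi\Big(-\frac\mu2-\frac\eps\mu\Big).
\]
This is the maximum of $P'(A)-e^\eps P(A)$ for $P'=\mathcal N(\mu,1)$ and $P=\mathcal N(0,1)$, and a half-line attains it~\cite{BW18}. As a function of $\mu$, it increases strictly and continuously from $0$ to $1$.

\begin{theorem}[Optimal gap under approximate DP]\label{thm:approx}
Fix $\eps>0$ and $\delta\in(0,1)$, and let $\mu$ solve $\delta_\mu(\eps)=\delta$. In the sparse regime with $c\to\infty$, the optimal gap of an $(\eps,\delta)$-DP algorithm for sensitivity-one queries is
\[
(1+o(1))\,\frac{\sqrt c}{\mu}\,\log\frac kc.
\]
\end{theorem}

A generic conversion from zCDP would lose a constant factor here. We avoid this loss with a central limit theorem whose error does not depend on the length of the stream.

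\begin{lemma}\label{lem:clt}
Fix $\eps,\mu>0$. As $c\to\infty$, $\GSVT(\mu/\sqrt c,\theta,c)$ is $(\eps,\delta_\mu(\eps)+o(1))$-DP, uniformly in $\theta$ and in the length of the stream.
\end{lemma}

\begin{proof}
The law of $R$ does not depend on the data, so it suffices to prove the claim conditionally on $R$. For each $c$, take an arbitrary value of $R$, pair of neighbors and deterministic analyst. We use the notation of the proof of Theorem~\ref{thm:gumbel}, with $\beta=\mu/\sqrt c$ and $\ell_i=\log y_i\in[-\beta,\beta]$.

Append one more coordinate to the view. Draw it from $\mathcal N(0,1)$ under $D$ and from $\mathcal N(s,1)$ under $D'$, where $s=(\mu^2-\sum_{i\in S}\ell_i^2)^{1/2}$. Call the extended laws $P$ and $P'$. The real views are marginals of these, so it suffices to show that $\int(P'-e^\eps P)_+\to\delta_\mu(\eps)$.

For $\alpha\in(0,1)$, define the weight rule $\tilde w_i=w_i(1-\alpha+\alpha y_i)$. By \eqref{eq:conditional} and a Taylor expansion,
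\begin{align*}
f_{w'}(u\mid R)^\alpha f_w(u\mid R)^{1-\alpha}
&=f_{\tilde w}(u\mid R)\prod_{i\in S}\frac{y_i^\alpha}{1-\alpha+\alpha y_i}\\
&=f_{\tilde w}(u\mid R)\exp\Big(-\frac{\alpha(1-\alpha)}2\sum_{i\in S}\ell_i^2+O(c\beta^3)\Big).
\end{align*}
Integrating out the last coordinate contributes the factor $e^{-\alpha(1-\alpha)s^2/2}$. Since $f_{\tilde w}(\cdot\mid R)$ is a density and $c\beta^3\to0$,
\[
\int P'^{\,\alpha}P^{1-\alpha}\to e^{-\alpha(1-\alpha)\mu^2/2}\qquad\text{for all }\alpha\in(0,1).
\]

Let $Y=\log(P'/P)$, $J=\int\sqrt{PP'}$ and $\nu=\sqrt{PP'}/J$. The last display shows that $J\to e^{-\mu^2/8}$, and that $\E_\nu e^{tY}\to e^{t^2\mu^2/2}$ for $|t|<1/2$. Hence the law of $Y$ under $\nu$ converges to $\mathcal N(0,\mu^2)$. These limits are the values of $J$ and of the law of $Y$ for the pair $\mathcal N(\mu,1)$, $\mathcal N(0,1)$. Finally,
\[
\int(P'-e^\eps P)_+=1-J\cdot\E_\nu\min\{e^{Y/2},e^{\eps-Y/2}\}.
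\]
The function of $Y$ on the right is bounded and continuous, so the expression converges to its Gaussian value $\delta_\mu(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For the upper bound, fix $\mu_0<\mu$ and $\xi\in(0,1)$. Use the algorithm behind \eqref{eq:tuned} with $\beta=\mu_0/\sqrt{c+d-1}$. Its gap is at most $(1+O(\xi)+o(1))\sqrt c\,L/\mu_0$.

We pass from $D'$ to $D$ one component at a time, regarding the other component as part of the analyst. The component $B$ is $6\xi\mu^2$-zCDP. By Pinsker's inequality, switching its dataset changes the view by at most $\mu\sqrt{3\xi}$ in total variation. Switching the dataset of $A$ is covered by Lemma~\ref{lem:clt}. So the algorithm is
\[
\big(\eps,\ \delta_{\mu_0}(\eps)+\mu\sqrt{3\xi}+o(1)\big)\text{-DP}.
\]
For small $\xi$, the second parameter is eventually below $\delta$. Let $\xi\to0$ and then $\mu_0\to\mu$.

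For the lower bound, suppose that for some $\mu_1>\mu$, the gap $g=\sqrt c\,L/\mu_1$ is achievable along a subsequence. Choose $\xi$ with $\mu_2:=(1-\xi)\mu_1>\mu$. Use the hard pair with $\Delta=2$ and $p=1/2$. Then $\lambda=2\mu_2/\sqrt c$ and $q=\frac12-\frac\lambda4+O(\lambda^3)$. For large enough $n$, Lemma~\ref{lem:hard}(d) puts $\sum_{i\in S'}V_i$ and $\sum_{i\in S}V_i$ within $o(1)$ in total variation of $\Bin(c,\frac12)$ and $\Bin(c,q)$. After subtracting $cq$ and dividing by $\sqrt c/2$, they converge in law to $\mathcal N(\mu_2,1)$ and $\mathcal N(0,1)$.

For each value of $(D,V)$, the $(\eps,\delta)$-DP inequality applies to the event that this normalized sum exceeds a given level. Average over $(D,V)$ and choose the best level. This gives $\delta\ge\delta_{\mu_2}(\eps)>\delta_\mu(\eps)$, a contradiction.
\end{proof}

\section{Conclusion}

In the sparse regime, a positive answer in the sparse vector problem costs as much as one worst-case bounded range mechanism, to leading order. Gumbel SVT pays this price up to a single charge for its threshold. With online correction, its gap has the optimal leading constant under zCDP, and also under approximate DP when $c\to\infty$.

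Several questions remain. We have not determined the tight zCDP parameter of SVT with \emph{Laplace} noise, although our lower bounds apply to it. For $c=\Theta(k)$ we know the optimal gap only up to a constant factor, and we have not optimized its dependence on $\gamma$. Finally, the constants in the correction step are large, so at practical sizes the uncorrected mechanism of Theorem~\ref{thm:gumbel} is the one to use. A single noise distribution that achieves the $\log(k/c)$ rate under zCDP would be useful.

\begin{thebibliography}{DNRRV09}
\small
\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[BW18]{BW18} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.
\bibitem[CL23]{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.
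\bibitem[CR21]{CR21} M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.
\bibitem[DK22]{DK22} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. In \emph{COLT}, 2022.
\bibitem[DNRRV09]{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~N.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In \emph{STOC}, 2009.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\bibitem[DR19]{DR19} D.~Durfee and R.~Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.
\bibitem[Dur23]{Dur23} D.~Durfee. Unbounded differentially private quantile and maximum estimation. In \emph{NeurIPS}, 2023. arXiv:2305.01177.
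\bibitem[DWZK19]{DWZK19} Z.~Ding, Y.~Wang, D.~Zhang, and D.~Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.
\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In \emph{COLT}, 2021.
\bibitem[HM25]{HM25} C.~Harrison and P.~Manurangsi. Exact zCDP characterizations for fundamental differentially private mechanisms. arXiv:2510.25746, 2025.
\bibitem[HR10]{HR10} M.~Hardt and G.~N.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem[LSL17]{LSL17} M.~Lyu, D.~Su, and N.~Li. Understanding the sparse vector technique for differential privacy. \emph{PVLDB}, 2017.
\bibitem[Lyu22]{Lyu22} X.~Lyu. Composition theorems for interactive differential privacy. In \emph{NeurIPS}, 2022.
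\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem[RA05]{RA05} A.~Ruzmaikina and M.~Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. \emph{Annals of Probability}, 2005.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.
\bibitem[SU17]{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017. arXiv:1704.03024.
\bibitem[VZ23]{VZ23} S.~Vadhan and W.~Zhang. Concurrent composition theorems for differential privacy. In \emph{STOC}, 2023.
\bibitem[ZW20]{ZW20} Y.~Zhu and Y.-X.~Wang. Improving sparse vector technique with R\'enyi differential privacy. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
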